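\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,parskip}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}[1]{\mathbb E\!\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Near-Optimal Queue-Size Scaling\\ for an Input-Queued Switch under Uniform Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $n\times n$ input-queued switch that starts empty and receives uniform Bernoulli traffic of known load $1-\eps$. Ameen and Wang proved that, for fixed $k\ge2$, as $n\to\infty$ and $\eps\to0$, their $k$-level batching policy has expected total queue length $O\bigl(n\log(n/\eps)/\eps^{2^k/(2^k-1)}\bigr)$. We give a short, self-contained proof of this theorem, for the same policy and parameters. It rests on two lemmas. One makes a nearly regular graph regular by deleting edges of a random subgraph. The other bounds the queue by counting service slots, so that no level needs a queue estimate of its own.

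The same lemmas show that the levels can be dropped. A policy with a single frame length, which pools unserved jobs with the next frame's arrivals, achieves $O(n\log(n/\eps)/\eps)$ for all $n\ge2$ and $0<\eps<1$. For uniform traffic, this is the conjectured optimal scaling up to the logarithmic factor.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An input-queued switch moves jobs from $n$ input ports to $n$ output ports, and the jobs moved in one time slot must form a matching. When every port has load $\rho=1-\eps$ close to one, congestion at the individual ports already forces an expected total queue length of order $n/\eps$. Shah, Tsitsiklis and Zhong~\cite{STZ11} conjectured that a good policy attains this order up to logarithmic factors, so that the matching constraint costs little more.

The conjectured order is known when $\eps$ is very small in terms of $n$~\cite{SWZ14,MS16}, and up to a logarithm when $\eps$ is fixed~\cite{NMC07}. Between these extremes, a series of batching policies has narrowed the gap for uniform traffic. The latest is the $k$-level batching policy of Ameen and Wang~\cite{AW26}, whose exponent of $1/\eps$ tends to one as $k$ grows. The table lists the bounds for batching policies.

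\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Reference & Scaling & Regime\\
\midrule
\cite{NMC07} & $O(n\eps^{-2}\log n)$ & all loads\\
\cite{STZ16} & $O(n^{3/2}\eps^{-1}\log(1/\eps))$ & $1/\eps\ge n$\\
\cite{XZ20} & $O(n\eps^{-4/3}\log(n/\eps))$ & all loads\\
\cite{WS22} & $O(n^{5/4}\eps^{-1}\log(n/\eps))$ & $1/\eps\ge n^{3/4}$\\
\cite{AW26}; Theorem~\ref{thm:levels} & $O(n\eps^{-2^k/(2^k-1)}\log(n/\eps))$ & $k$ fixed, $n\to\infty$, $\eps\to0$\\
Theorem~\ref{thm:carry} & $O(n\eps^{-1}\log(n/\eps))$ & all loads\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Our results}

We give a short proof of the main theorem of~\cite{AW26}, for all $k$ at once and with the policy unchanged (Theorem~\ref{thm:levels}). We then apply the same two lemmas to a simpler policy, which has exponent exactly one (Theorem~\ref{thm:carry}). The second bound implies the first scaling for every $k$, and to our knowledge it is new. Both results assume uniform Bernoulli traffic, an empty initial state, and a scheduler that knows $\rho$. We do not remove the logarithm or treat non-uniform traffic.

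\subsection{Proof ideas and policy design}

\paragraph{Counting slots.}
The proof in~\cite{AW26} bounds the population of each level separately. It carries residual graphs and counts of idle slots from each level to the next, and at the top level it estimates the mean and variance of a maximum degree. We replace these steps by one observation. With high probability, all but $D$ slots of a top-level block serve a perfect matching of that block's own jobs, where $D$ is an explicit sum of $k$ parameters. Such a slot removes $n$ jobs, and a slot brings fewer than $n$ jobs on average. So the expected backlog of the block is at most about $nD$, whatever the levels of its jobs. Shah, Tsitsiklis and Zhong used this accounting, with Kingman's bound for the rare failures, for their round-robin policy~\cite[Sections~6.3--6.4]{STZ16}. Lemma~\ref{lem:count} puts their argument in a form that covers the whole $k$-level hierarchy.

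\paragraph{Finding perfect matchings.}
The main step is to show that the perfect matchings exist. We keep the central idea of Ameen and Wang: a nearly regular graph that contains a random subgraph has a regular spanning subgraph of almost full degree~\cite[Lemma~11]{AW26}. We prove a variant, Lemma~\ref{lem:flex}, by choosing the edges to \emph{leave out}, all of them inside the random subgraph. The cut condition then involves the edges of that subgraph only, and it follows from one union bound of the kind used in~\cite{XZ20}. Correcting degrees inside an expanding subgraph is a familiar device in graph decomposition; see, for example,~\cite{KO14}.

\paragraph{Dropping the levels.}
In~\cite{XZ20}, and at the first level of~\cite{AW26}, perfect matchings are drawn from the arrivals of one short window, and the leftovers are set aside. Our second policy pools the leftovers with the arrivals of the next window. Those arrivals supply the random subgraph. Over the $\Theta(\eps^{-2}\log(n/\eps))$ slots of a full batching period, the degrees in the pool drift apart by only $O(\eps^{-1}\log(n/\eps))$. Windows whose length is of this order therefore suffice.

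\section{Problem setup}\label{sec:model}

Let $n\ge2$ and $0<\rho<1$. There is a queue for each pair of an input $i\in\mathcal I$ and an output $j\in\mathcal O$, where $|\mathcal I|=|\mathcal O|=n$. In each slot $t=0,1,\dots$, each queue receives one job with probability $\rho/n$, independently of everything else. In each slot the scheduler also picks a matching of inputs to outputs, and one job leaves each nonempty queue of that matching. All queues are empty at time $0$. We write $Q_\Sigma(t)$ for the number of jobs present when slot $t$ begins, and set
\[
\eps=1-\rho,\qquad h=\log(144n/\eps)=\Theta(\log(n/\eps)).
\]
Logarithms are natural.

\paragraph{Multi-graph representation.}
A \emph{graph} always means a bipartite multi-graph on $\mathcal I\cup\mathcal O$. A set of jobs is a graph with one edge per job. For sets of ports $X,Y$ on opposite sides, $e_H(X,Y)$ counts the edges of $H$ between them. An \emph{$s$-factor} is an $s$-regular spanning subgraph. A \emph{binomial graph} is a random graph whose $n^2$ edge multiplicities are independent and have a common binomial law.

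\paragraph{Standard facts.}
We use three classical results.
\begin{itemize}[leftmargin=2em]
\item A graph of maximum degree $\Delta$ splits into $\Delta$ matchings~\cite{Konig16}. Hence an $s$-factor splits into $s$ perfect matchings, and it contains an $s'$-factor for each integer $0\le s'\le s$.

\item Let $f$ assign a nonnegative integer to each port, write $f(X)=\sum_{v\in X}f(v)$, and suppose $f(\mathcal I)=f(\mathcal O)=F$. A graph $H$ has a spanning subgraph with degrees $f$ if and only if
\begin{equation}\label{eq:cut}
e_H(X,Y)\ge f(X)+f(Y)-F\qquad\text{for all }X\subseteq\mathcal I,\ Y\subseteq\mathcal O.
\end{equation}
This is the integral max-flow min-cut theorem, with capacities $f(v)$ on the source and sink arcs~\cite{Gale57}.

\item If $Z$ is binomial with mean $\mu$, then
\begin{align}
\Pp(Z\le z)&\le e^{z-\mu/2} &&\text{for all }z,\label{eq:lower}\\
\Pp(|Z-\mu|\ge x)&\le 2e^{-x^2/(3w)} &&\text{whenever }\mu\le w\text{ and }0<x\le w.\label{eq:chernoff}
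\end{align}
The first bound is Markov's inequality applied to $e^{-Z}$, whose mean is at most $e^{-(1-1/e)\mu}$. The second follows from the Chernoff bounds in~\cite[Theorem~2.4]{CL06}.
\end{itemize}

\section{Main results and scheduling policies}\label{sec:result}

The first theorem is Theorem~1 of~\cite{AW26}. Its policy is recalled in Section~\ref{sec:levels}.

\begin{theorem}[Ameen and Wang]\label{thm:levels}
Let $k\ge2$ be a fixed integer, and let $\eps\to0$ at any rate as $n\to\infty$. For all large $n$, under the $k$-level batching policy,
\[
\sup_{t\ge0}\E{Q_\Sigma(t)}=O\!\left(\frac{n\log(n/\eps)}{\eps^{2^k/(2^k-1)}}\right),
\]
with an implied constant depending only on $k$.
\end{theorem}

The second theorem concerns the policy of Section~\ref{sec:carry} and needs no limiting regime.

\begin{theorem}\label{thm:carry}
For all $n\ge2$ and $0<\eps<1$, under the carry-over policy,
\[
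\sup_{t\ge0}\E{Q_\Sigma(t)}=O\!\left(\frac{n\log(n/\eps)}{\eps}\right),
\]
with an absolute implied constant.
\end{theorem}

In both policies, factors and their decompositions into matchings are chosen by arbitrary fixed rules.

\subsection{The \texorpdfstring{$k$}{k}-level batching policy}\label{sec:levels}

\paragraph{Choice of parameters.}
Let $\alpha=2^k/(2^k-1)$, and put
\[
L_1=\lceil144h\eps^{-\alpha}\rceil,\qquad
L_j=\lceil144\eps^{-\alpha/2^{j-1}}\rceil\quad(2\le j\le k),\qquad
T_j=L_1\cdots L_j.
\]
Starting from $d_1=\rho T_1$, define for $1\le j<k$
\[
S_j=\bigl\lfloor d_j-108\sqrt{T_jh}\bigr\rfloor,\qquad a_j=d_j-S_j,\qquad d_{j+1}=L_{j+1}a_j,
\]
and let $S_k=\eps T_k+d_k$. Since $S_i/T_i=d_i/T_i-d_{i+1}/T_{i+1}$ for $i<k$, we have
\begin{equation}\label{eq:telescope}
\sum_{i<j}\frac{T_j}{T_i}S_i=\rho T_j-d_j\qquad(1\le j\le k).
\end{equation}
Section~\ref{sec:proof-levels} confirms that, for large $n$, each $S_j$ is positive and the probabilities below are valid.

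\paragraph{Levels of blocks and slots.}
Cutting time into intervals of $T_j$ slots gives the \emph{level-$j$ blocks}. For $j=1,\dots,k$ in turn, the first $S_j$ unlabeled slots of every level-$j$ block are labeled as \emph{level-$j$ slots}. By~\eqref{eq:telescope}, $\eps T_j+d_j\ge S_j$ slots are available at step $j$, with equality for $j=k$.

\paragraph{Levels of jobs.}
Each job independently draws an \emph{initial level}. It equals $j$ with probability $\pi_j=d_j/(2\rho T_j)$ for $2\le j<k$, and equals $1$ with the remaining probability $\pi_1$. (In~\cite{AW26}, $\pi_j$ is written $\theta_{j-1}$ for $j\ge2$.) The \emph{batch} of a level-$j$ block consists of the jobs that arrived in it, have initial level at most $j$, and are not served at a level below $j$.

\paragraph{Service schedule.}
The batch of a level-$j$ block is examined just before the first level-$j$ slot of the next level-$j$ block.
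\begin{itemize}[leftmargin=2em]
\item For $j<k$, if the batch has an $S_j$-factor, that factor is served in the level-$j$ slots of the next block. If it has none, those slots are idle.
\item For $j=k$, the batch is split into the least possible number of matchings, and these enter a first-come, first-served queue. Every level-$k$ slot serves one matching from this queue, if there is one.
\end{itemize}
For $i<j$, the level-$i$ slots in the first level-$i$ sub-block of a level-$j$ block precede all its level-$j$ slots. So lower-level service of a block's jobs is over when its batch is examined.

\subsection{The carry-over policy}\label{sec:carry}

Let $m$ be the least integer with $m\ge2$ and $\eps m\ge1/2$, and put
\[
b=\lceil6000\,mh\rceil,\qquad T=200b.
\]
Time is cut into \emph{epochs}, each made of $m$ \emph{frames} of $T$ slots.
\begin{itemize}[leftmargin=2em]
\item \textbf{Frames $1$ and $2$.} When an epoch begins, the remaining jobs of the preceding epoch are split into the least possible number of matchings, and these enter a first-come, first-served queue. Every slot of the first two frames serves one matching from this queue, if there is one.
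\item \textbf{Frames $3,\dots,m$.} When such a frame begins, look for a $T$-factor among \emph{all} waiting jobs that arrived in the current epoch. Serve it during the frame if it exists, and idle otherwise.
\end{itemize}

\section{Proof of Theorems~\ref{thm:levels} and~\ref{thm:carry}}\label{sec:proof}

\subsection{Two lemmas}

Call a graph $H$ \emph{$b$-flexible} if, for every integer $s\ge0$, every graph $R\supseteq H$ with all degrees in $[s+b,s+4b]$ has an $s$-factor. This is a property of $H$ alone, so in applications $R$ may depend on $H$ in any way.

\begin{lemma}[Factors]\label{lem:flex}
Let $b\ge\log n$. A binomial graph with expected degree at least $100b$ is $b$-flexible with probability at least $1-4e^{-b}$.
\end{lemma}

The second lemma uses the structure that the two policies share. An \emph{epoch policy} with parameters $1\le S\le D\le B$ cuts time into epochs of $B$ slots and has the following properties. The jobs of an epoch are those that arrive during it.
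\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Each epoch contains $S$ \emph{clearing slots}. Just before the first of them, the remaining jobs of the preceding epoch are \emph{handed over}: they are split into the least possible number of matchings, which join a queue. Each clearing slot serves one queued matching, if there is one.
\item Before the hand-over, the jobs of an epoch are served only in $B-S$ \emph{factor slots} reserved for them, of which $B-D$ lie inside that epoch. Each of these slots serves a perfect matching of the epoch's jobs or is idle.
\item What happens to these jobs before the hand-over is a fixed function of the epoch's arrivals and their initial levels, if any. It is therefore independent and identically distributed across epochs.
\end{enumerate}

\begin{lemma}[Counting slots]\label{lem:count}
Consider an epoch policy with $27h\eps^{-2}\le B\le e^{4h}/n$. Suppose that, with probability at least $1-e^{-9h}$, no factor slot of a given epoch is idle. Then
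\[
\sup_{t\ge0}\E{Q_\Sigma(t)}\le 2nD+3n.
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:support}. The next two subsections are independent of each other.

\subsection{Analysis of the \texorpdfstring{$k$}{k}-level batching policy}\label{sec:proof-levels}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Implied constants depend only on $k$, and $n$ is large.

\emph{Parameters.} Since $T_j\ge h$, we have $108h\le108\sqrt{T_jh}\le a_j\le109\sqrt{T_jh}$. The definitions then give
\begin{equation}\label{eq:orders}
T_j=\Theta\bigl(h\eps^{-2\alpha(1-2^{-j})}\bigr),\qquad
a_j=\Theta\bigl(h\eps^{-\alpha(1-2^{-j})}\bigr),\qquad
d_j=\Theta(h\eps^{-\alpha}).
\end{equation}
As $\eps\to0$, we may assume that $d_j\ge70a_j$ for all $j<k$. Thus $S_j>0$, and~\eqref{eq:telescope} gives $a_j\le d_j\le T_j$.

For $j<k$, let $u_j$ be the expected number of arrivals at a port during a level-$j$ block whose initial level exceeds $j$. Because $d_{i+1}/T_{i+1}=a_i/T_i\le d_i/(70T_i)$,
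\begin{equation}\label{eq:reserve}
0\le u_j=\frac{T_j}{2}\sum_{j<i<k}\frac{d_i}{T_i}\le\frac{a_j}{2}\cdot\frac{70}{69}\le\frac{5a_j}{9}.
\end{equation}
In particular $\pi_1=1-u_1/d_1\ge1/2$, so $\rho T_j\pi_j\ge d_j/2$ for every $j<k$.

\emph{Counting slots.} Take the level-$k$ blocks as epochs and the level-$k$ slots as clearing slots, so that $B=T_k$ and $S=S_k$. For $j<k$, each level-$j$ block of an epoch has $S_j$ slots reserved for its batch. By~\eqref{eq:telescope}, these slots number $\rho T_k-d_k=B-S$ in all. They lie inside the epoch, except for those of the last block of each level. We therefore have an epoch policy with
\[
D=S_1+\dots+S_k\le d_1+\dots+d_k+\eps T_k.
\]
Since $2\alpha(1-2^{-k})=2$, we have $144h\eps^{-2}\le B=O(h\eps^{-2})$. Hence $D=O(h\eps^{-\alpha})$ by~\eqref{eq:orders}. Also $nB=O(e^{3h})$, so $nB\le e^{4h}$. By Lemma~\ref{lem:count}, it remains to show that, with probability at least $1-e^{-9h}$, every batch of level $j<k$ in an epoch has an $S_j$-factor.

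\emph{Finding the factors.} Fix a level-$j$ block with $j<k$, and put $b_j=a_j/3\ge36h$. Its arrivals of initial level exactly $j$ form a binomial graph $H$ with expected degree at least $d_j/2\ge100b_j$. The number $N_v$ of its arrivals at port $v$ with initial level at most $j$ is binomial with mean $\rho T_j-u_j$. Call the block \emph{typical} if $H$ is $b_j$-flexible and $|N_v-\E{N_v}|\le a_j/9$ at every port. By Lemma~\ref{lem:flex} and~\eqref{eq:chernoff}, this fails with probability at most
\[
4e^{-b_j}+4n\,e^{-a_j^2/(243T_j)}\le4e^{-36h}+4ne^{-48h}\le e^{-35h}.
\]
An epoch has at most $B\le e^{4h}$ such blocks, since each has a factor slot of its own. So all of them are typical with probability at least $1-e^{-31h}$.

On this event we use induction on $j$. Let $R$ be the batch of a level-$j$ block, and suppose all batches of lower levels have their factors. By~\eqref{eq:telescope}, those factors remove exactly $\rho T_j-d_j$ of the block's jobs at each port, and all the removed jobs have initial level below $j$. Hence $R\supseteq H$, and by~\eqref{eq:reserve},
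\[
\deg_R(v)-S_j=N_v-\rho T_j+a_j=a_j-u_j+(N_v-\E{N_v})
\in\Bigl[\frac{a_j}{3},\frac{10a_j}{9}\Bigr]\subseteq[b_j,4b_j].
\]
Since $H$ is $b_j$-flexible, $R$ has an $S_j$-factor.
\end{proof}

\subsection{Analysis of the carry-over policy}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
This is an epoch policy with $B=mT$ and $S=D=2T$. Since $1/(2\eps)\le m\le2/\eps$, we have $T=O(h/\eps)$ and
\[
27h\eps^{-2}\le B\le5\cdot10^6\,h\eps^{-2}\le h\,e^{3h}/n\le e^{4h}/n.
\]
By Lemma~\ref{lem:count}, it remains to show that, with probability at least $1-e^{-9h}$, each of the frames $3,\dots,m$ of an epoch finds a $T$-factor. If $m=2$, there is nothing to show.

Let $2\le r<m$. Then $\eps r<1/2$ by the choice of $m$, and in particular $\rho>1/2$. The arrivals of frame $r$ form a binomial graph $H_r$ with expected degree $\rho T\ge100b$. Let $N_v(r)$ count the arrivals at port $v$ in frames $1,\dots,r$. Call $r$ \emph{typical} if $H_r$ is $b$-flexible and $|N_v(r)-\rho rT|\le b$ at every port. Note that $b^2/(3B)=b/(600m)\ge10h$. By Lemma~\ref{lem:flex} and~\eqref{eq:chernoff}, the probability that some $r$ is not typical is at most
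\[
m\bigl(4e^{-b}+4ne^{-10h}\bigr)\le8nm\,e^{-10h}\le e^{-9h}.
\]

Suppose every $r$ is typical, and assume inductively that frames $3,\dots,r$ have found their factors. Let $R$ be the graph of the epoch's waiting jobs when frame $r+1$ begins. No arrival of frame $r$ has been served, so $R\supseteq H_r$. Moreover,
\[
\deg_R(v)=N_v(r)-(r-2)T\in[d-b,d+b],\qquad\text{where }d=(2-\eps r)T>3T/2.
\]
Put $s=\lfloor d-2b\rfloor$. Then $s\ge T$, and all degrees of $R$ lie in $[s+b,s+4b]$. So $R$ has an $s$-factor, and hence a $T$-factor.
\end{proof}

\section{Proofs of supporting lemmas for Section~\ref{sec:proof}}\label{sec:support}

\subsection{Factors}

\begin{proof}[Proof of Lemma~\ref{lem:flex}]
Let $H$ be the binomial graph. Let $X$ and $Y$ be sets of ports on opposite sides, with $X$ on either side. Call the pair $(X,Y)$ \emph{critical} if
\[
|X|\le|Y|\qquad\text{and}\qquad n-|Y|<4|X|.
\]
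A critical pair with $|X|=x$ has $x\ge1$ and $|Y|>n/5$. So $e_H(X,Y)$ is binomial with mean at least $20bx$, and~\eqref{eq:lower} gives $\Pp(e_H(X,Y)\le4bx)\le e^{-6bx}$. Such a pair is determined by $X$ and the complement of $Y$ in its side, so there are at most
\[
2n^x\sum_{i<4x}n^i\le2n^{5x}\le2e^{5bx}
\]
of them. Since $e^{-b}\le1/2$, with probability at least $1-2\sum_{x\ge1}e^{-bx}\ge1-4e^{-b}$ we have
\begin{equation}\label{eq:critical}
e_H(X,Y)\ge4b|X|\qquad\text{for every critical pair }(X,Y).
\end{equation}

Assume~\eqref{eq:critical}, and let $R\supseteq H$ have all degrees in $[s+b,s+4b]$. The excess $f(v)=\deg_R(v)-s$ is an integer in $[b,4b]$, and it has the same sum $F$ on both sides. To check~\eqref{eq:cut}, name the two sets so that $|X|\le|Y|$. Then
\[
f(X)-\bigl(F-f(Y)\bigr)\le4b|X|-b(n-|Y|).
\]
If the pair is not critical, the right side is at most $0$. If it is critical, the right side is at most $e_H(X,Y)$ by~\eqref{eq:critical}. So $H$ has a spanning subgraph with degrees $f$, and deleting its edges from $R$ leaves an $s$-factor.
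\end{proof}

\subsection{Counting slots}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call an epoch \emph{good} if none of its factor slots is idle and every port receives fewer than $B$ jobs during it. By the hypotheses and~\eqref{eq:chernoff}, the probability $p$ that an epoch is not good satisfies
\[
p\le e^{-9h}+4ne^{-\eps^2B/3}\le(4n+1)e^{-9h}\le e^{-8h}\le(nB)^{-2}.
\]
Number the epochs from $0$, and consider a time in epoch $\ell$.

\emph{Jobs of epochs $\ell$ and $\ell-1$.} The first $\tau\le B$ slots of an epoch bring $n\rho\tau$ jobs on average. If the epoch is good, at least $(\tau-D)^+$ of these slots each serve $n$ of its jobs. So the expected number of its jobs present after $\tau$ slots is at most
\[
n\tau-(1-p)\,n(\tau-D)^+\le nD+pnB\le nD+\tfrac12 .
\]
Once the epoch has ended, this number can only fall. The two latest epochs thus contribute at most $2nD+1$.

\emph{Older jobs.} These have been handed over, so they lie in the $Z_\ell$ matchings that are queued when epoch $\ell$ begins. It suffices to show that $\E{Z_\ell}\le2$. If epoch $i$ hands over $M_i$ matchings, then
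\[
Z_0=Z_1=0,\qquad Z_{i+2}=(Z_{i+1}+M_i-S)^+.
\]
By K\H{o}nig's theorem, $M_i$ is the maximum degree of the jobs handed over. So $M_i\le nB$ always, and $M_i\le(B-1)-(B-S)=S-1$ if epoch $i$ is good. Therefore
\[
M_i-S\le\xi_i:=nB\cdot\mathbf 1\{\text{epoch $i$ is not good}\}-1.
\]
The $\xi_i$ are independent and identically distributed, with $\E{\xi_i}\le-1/2$ and $\E{\xi_i^2}\le2$. By induction $Z_{i+1}\le W_i$, where $W_0=0$ and $W_{i+1}=(W_i+\xi_i)^+$.

We finish with Kingman's argument~\cite{Kingman62}. The variable $W_i$ has the law of $\max_{0\le r\le i}(\xi_0+\dots+\xi_{r-1})$, so $\E{W_i^2}$ is finite and nondecreasing in $i$. As $\xi_i$ is independent of $W_i$,
\[
0\le\E{W_{i+1}^2}-\E{W_i^2}\le2\,\E{W_i}\E{\xi_i}+\E{\xi_i^2}\le2-\E{W_i}.
\]
Thus $\E{Z_\ell}\le2$, and the older jobs contribute at most $2n$. The total is at most $2nD+1+2n\le2nD+3n$.
\end{proof}

\end{document}
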